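\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\SNR}{\text{\normalfont SNR}}

\begin{document}

\title{Error Exponent and Sample Complexity of Boolean Multireference Alignment in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Boolean multireference alignment, a binary signal of length $L$ is observed through random cyclic shifts and bit flips of probability $p$. Abbe, Pereira and Singer computed the error exponent for fixed $L$ and vanishing SNR. We extend their formula to growing $L$ and non-vanishing SNR. With $\theta=(1-2p)^2/(p(1-p))$, the exponent for prime $L$ is $(1+o(1))\min\{\theta,2\theta^3\}/(8L)$, uniformly for bounded $\theta$. We also find a sharp threshold for the number of measurements. For fixed $p$ and all large $L$, prime or not, $(2+o(1))L\log L/\theta^2$ measurements are necessary and sufficient to recover an arbitrary signal.
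\end{abstract}

\section{Introduction}

In Boolean multireference alignment (BMA), a decoder must find a signal $x\in\Z_2^L$, up to a cyclic shift, given
\begin{equation}\label{model}
Y_i=R^{S_i}x\oplus Z_i,\quad i=1,\dots,N.
\end{equation}
Here $(R^sx)(j)=x(j+s)$, the shifts $S_i$ are uniform in $\Z_L$, the noise vectors are $Z_i\sim\Ber(p)^L$, and all of these are independent.

The problem was introduced by Abbe, Pereira and Singer \cite{APS} as a discrete form of multireference alignment, a model related to cryo-electron microscopy. Their main theorem gives the leading term of the error exponent of the maximum a posteriori (MAP) decoder as the signal-to-noise ratio (SNR) tends to zero. This term has order $\SNR^t$, where $t$ is the order of autocorrelations needed to tell the signals apart. For prime $L\ge7$ it is $2^{10}\SNR^3/L$. Laws of the same type hold for Gaussian noise \cite{Perry,BNR,APS2}.

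These results keep $L$ fixed. For growing $L$ and Gaussian noise, Romanov, Bendory and Ordentlich \cite{RBO} treat a random Gaussian signal, and Dou, Fan and Zhou \cite{DFZ} treat signals with non-degenerate Fourier coefficients. Sample sizes of order $\SNR^{-2}$ are known for restricted classes of sparse signals \cite{GR,BMS,GMP}. To our knowledge, the joint dependence on $L$ and the SNR has not been determined for exact recovery of an arbitrary Boolean signal. It does not follow from \cite{APS}, where the remainder depends on $L$ and where $N$ tends to infinity first.

Our first result, Theorem \ref{main}, replaces the leading term of \cite{APS} by a series in autocorrelations of all orders, with explicit dependence of the error on $L$. It also identifies the pairs of signals that are hard to distinguish: they are sparse perturbations of one periodic signal. Corollary \ref{cor} evaluates the resulting exponent.

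Our second result, Theorem \ref{thr}, gives the sample complexity with its exact constant. It is governed by autocorrelations of order two, although these do not determine the signal. For prime $L$, order three takes over only when the SNR falls to about $1/\log L$.

\section{BMA Problem}

We assume that $p$ is known and, without loss of generality, that $p<\frac12$. As in \cite{APS}, $\SNR=(p-\frac12)^2$. Put $\varepsilon=1-2p$ and
\begin{equation}
\theta:=\frac{\varepsilon^2}{p(1-p)}=\frac{16\,\SNR}{1-4\,\SNR},
\end{equation}
so that $\varepsilon^2=\theta/(4+\theta)$. We fix an arbitrary constant $\theta_0$ and assume $0<\theta\le\theta_0$ throughout. Thus $p$ may depend on $L$, but stays away from $0$. Implied constants depend only on $\theta_0$, and $o(1)$ refers to $L\to\infty$. Logarithms are natural. We identify a signal with its support and write $|x|$ for its weight.

The general model of \cite{APS} has a set $V\subset\Z_L$ of observed coordinates and a shift distribution $\xi$:
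\begin{equation}
Y(j)=x(S+j)\oplus Z(j),\quad j\in V,\quad S\sim\xi.
\end{equation}
The \emph{original problem} (\ref{model}) has $V=\Z_L$ and $\xi$ uniform. Let $\mu_x$ be the law of $Y$. When $V=\Z_L$ and $\xi$ is uniform on a subgroup $H$, we write $\mu_x^H$ instead.

For two laws $\mu,\nu$, let
$$M_\alpha(\mu,\nu)=\sum_y\mu(y)^\alpha\nu(y)^{1-\alpha}.$$
Their Chernoff information is $C=-\log\min_{0\le\alpha\le1}M_\alpha$. For a prior with support $\X$, the error probability $P_e$ of MAP satisfies \cite{CT,APS}
\begin{equation}\label{exponent}
-\lim_{N\to\infty}\frac1N\log P_e=\min_{x_1\ne x_2\in\X}C(\mu_{x_1},\mu_{x_2}).
\end{equation}
We denote this exponent by $E_L$ in the original problem, when $\X$ contains one signal from each shift class.

\section{Results}

\begin{definition}
For $J\subset\Z_L$, the $(\xi,J)$-autocorrelation of $x$, of order $|J|$, is
$$A_{\xi,J}(x):=\sum_{s}\xi(s)\prod_{j\in J}x(j+s).$$
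The autocorrelation distance between two signals is
\begin{equation}
D_{\xi,V}(x_1,x_2):=\sum_{J\subset V}\theta^{|J|}\big(A_{\xi,J}(x_1)-A_{\xi,J}(x_2)\big)^2.
\end{equation}
We write $D_H$ when $V=\Z_L$ and $\xi$ is uniform on a subgroup $H$. Finally, $t_L$ is the least $t$ such that, for uniform $\xi$, the autocorrelations of order at most $t$ determine every signal up to a shift.
\end{definition}

We use two known facts. Gr\"unbaum and Moore \cite[Thm.~4]{GM} proved that $t_L\le6$ for all $L$. For $L>10$ we have $t_L\ge3$, with equality exactly when $L$ is a power of an odd prime or a product of at most three odd primes. This is due to Keleti and Kolountzakis \cite[Cor.~1.1]{KK}, and for odd $L$ also to Pebody \cite{Peb}.

By (\ref{exponent}), the exponent for any prior reduces to pairs of signals. The \emph{stabilizer} of a signal $z$ is $\{s:R^sz=z\}$.

\begin{theorem}\label{main}
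There are constants $\Gamma\ge2$, $c>0$ and $L_0$, depending only on $\theta_0$, with the following properties.

(a) For all $L$, $V$ and $\xi$, and all $x_1,x_2$ of weight at most $w$,
\begin{multline}\label{formA}
C(\mu_{x_1},\mu_{x_2})=\\
\tfrac18D_{\xi,V}(x_1,x_2)\big(1+O(\Gamma^w\sqrt\theta\,\|\xi\|_2)\big).
\end{multline}

(b) In the original problem, let $L\ge L_0$ and $\theta\ge(\log L)^{-1/2}$, and suppose $x_2$ is not a shift of $x_1$. Call the pair \emph{nearly periodic} if, after shifting $x_2$, we can write $x_i=z\oplus a_i$, where the stabilizer $H$ of $z$ has $|H|\ge L^{9/10}$ and $\Gamma^{|a_i|}\le L^{1/10}$ for $i=1,2$. For such a pair,
\begin{equation}\label{formB}
C(\mu_{x_1},\mu_{x_2})=\tfrac18D_H(a_1,a_2)\big(1+O(L^{-1/3})\big).
\end{equation}
For every other pair, $C(\mu_{x_1},\mu_{x_2})\ge L^{-1+c\theta}$.
\end{theorem}

Fixing $L$ and letting $\theta\to0$ in (a) recovers the leading term of the main theorem of \cite{APS}, for all $V$ and $\xi$. Part (a) is also accurate at constant SNR, if the signals are sparse and $\xi$ is spread out. Part (b) covers signals of any weight.

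\begin{corollary}\label{cor}
Uniformly for $0<\theta\le\theta_0$,
\begin{align*}
8LE_L&\le(1+o(1))\min\{\theta,2\theta^3\},\\
8LE_L&\ge(1-o(1))\min\{\theta,2\theta^{t_L}\}.
\end{align*}
Hence, if $L$ is a power of an odd prime or a product of at most three odd primes, then
\begin{equation}\label{EL}
E_L=(1+o(1))\frac{\min\{\theta,2\theta^3\}}{8L}.
\end{equation}
If $\theta\ge2^{-1/5}$, then (\ref{EL}) holds for all $L$.
\end{corollary}

At low SNR, (\ref{EL}) becomes the value $2^{10}\SNR^3/L$ of \cite{APS}, now with no relation required between $L$ and the SNR. The formula changes branch at $\theta=1/\sqrt2$, that is, at $p\approx0.306$.

The number of measurements needed is in general not of order $1/E_L$.

\begin{theorem}\label{thr}
In the original problem, fix $\eta\in(0,1)$ and let
$$N_*:=\frac{2L\log L}{\theta^2}.$$

(a) If $N\le(1-\eta)N_*$, then for every decoder there is a signal of weight two that it recovers, up to a shift, with probability $o(1)$.

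(b) If $N\ge(1+\eta)N_*$ and
\begin{equation}\label{range}
\theta^{\,t_L-2}\,\frac{\log L}{\log\log L}\to\infty,
\end{equation}
then some decoder recovers $x$ up to a shift with probability $1-o(1)$, uniformly in $x\in\Z_2^L$.
\end{theorem}

Condition (\ref{range}) holds for all lengths if $\theta\ge(\log L)^{-1/5}$, and so for every fixed $p$. Part (b) implies that MAP succeeds under every prior on shift classes. It also holds for any shift distribution, known or not, since the decoder can add uniform shifts.

When $t_L=3$, the range (\ref{range}) is optimal up to the factor $\log\log L$. Indeed, we show at the end of the paper that $O(N_*)$ measurements are insufficient if $\theta\log L\to0$. We do not determine the sharp threshold outside (\ref{range}) or with deletions, and our decoder is not computationally efficient.

\section{Proof Techniques}

Write $\ell=\log L$. Let $\pi_v$ be the law of $v\oplus Z$, and set
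$$\tY(j)=\frac{Y(j)-p}{\varepsilon},\qquad \tY_J=\prod_{j\in J}\tY(j).$$
Under $\pi_v$ the $\tY(j)$ are independent, with mean $v(j)$ and variance $1/\theta$. A function that is invariant under shifts in $H$ has the same law under $\mu_v^H$ as under $\pi_v$.

We use the squared Hellinger distance $\hh=1-M_{1/2}$. Recall that $\hh\le C$, that $\hh\le\TV\le\sqrt{2\hh}$, and that $\sqrt\hh$ is a metric. Neither $\hh$ nor $C$ increases under a channel. Given $N$ samples, a wrong hypothesis is at least as likely as the true one with probability at most $e^{-N\hh}$.

If the means of a statistic $F$ under $\mu$ and $\nu$ differ by $\Delta\neq0$, then
\begin{equation}\label{test}
\hh(\mu,\nu)\ge\frac{\Delta^2}{4(\Var_\mu F+\Var_\nu F)+2\Delta^2}.
\end{equation}
To see this, center $F$ at the midpoint of its two means and apply Cauchy--Schwarz to $\sum(\sqrt\mu-\sqrt\nu)(\sqrt\mu+\sqrt\nu)F$.

\begin{IEEEproof}[Proof of Theorem \ref{main}]
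(a) The density of $\mu_x$ with respect to pure noise on $V$ is
\begin{align}
\Lambda_x&=\sum_s\xi(s)\prod_{j\in V}\big(1+\theta x(j+s)\tY(j)\big)\nonumber\\
&=\sum_{J\subset V}\theta^{|J|}A_{\xi,J}(x)\tY_J.\label{density}
\end{align}
We take norms under pure noise. The $\tY_J$ are orthogonal, with $\|\tY_J\|_2^2=\theta^{-|J|}$. Therefore $\|\Lambda_{x_1}-\Lambda_{x_2}\|_2^2=D_{\xi,V}(x_1,x_2)$.

Let $|x|\le w$. Since $1+\theta\tY(j)=(\frac{1-p}p)^{\pm1}$, we have $1/b\le\Lambda_x\le b$, where $b=(\frac{1-p}p)^w=e^{O(w)}$. For independent $S,S'\sim\xi$, the sets $R^Sx$ and $R^{S'}x$ meet with probability at most $w^2\|\xi\|_2^2$. Thus
\begin{align*}
\|\Lambda_x-1\|_2^2&=\E(1+\theta)^{|V\cap R^Sx\cap R^{S'}x|}-1\\
&\le e^{O(w)}\theta\|\xi\|_2^2.
\end{align*}
Both bounds pass to mixtures of such densities. Also, hypercontractivity \cite[Ch.~10]{OD} gives $\|f\|_4\le(\sqrt3p^{-1/4})^w\|f\|_2$ for every polynomial $f$ of degree at most $w$.

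For $\alpha\in[0,2]$ and $u,v\in[1/b,b]$, Taylor's theorem in $u$ around $v$ gives
\begin{multline*}
\alpha u+(1-\alpha)v-u^\alpha v^{1-\alpha}=\\
\tfrac{\alpha(1-\alpha)}2(u-v)^2\big(1+O(b^4(|u-1|+|v-1|))\big).
\end{multline*}
Here we used that $u^{\alpha-2}v^{1-\alpha}$ equals $1$ at $(1,1)$ and has gradient $O(b^4)$.

Let $\mu,\nu$ be mixtures of laws $\mu_x$ with $|x|\le w$, and let $\Lambda,\Lambda'$ be their densities. Substitute these for $u,v$ and integrate. Bounding the error by Cauchy--Schwarz and hypercontractivity, we obtain
\begin{multline}\label{renyi}
1-M_\alpha(\mu,\nu)=\\
\tfrac{\alpha(1-\alpha)}2\|\Lambda-\Lambda'\|_2^2\big(1+O(\Gamma^w\sqrt\theta\,\|\xi\|_2)\big)
\end{multline}
for $\Gamma$ large enough. For $\alpha\in[0,1]$ we have $M_\alpha\ge1/b$ and $0\le1-M_\alpha\le\|\Lambda-\Lambda'\|_2$. Hence
$$-\log M_\alpha=(1-M_\alpha)\big(1+O(b\|\Lambda-\Lambda'\|_2)\big).$$
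Maximizing over $\alpha$ and enlarging $\Gamma$ proves (\ref{formA}). Taking $\alpha=\frac12$ shows that (\ref{formA}) holds for $\hh$ as well.

(b) We use three claims, proved below. The first finds a periodic background, the second removes it, and the third bounds the weight of what remains.

\begin{claim}\label{structure}
Let $L$ be large and $\theta\ge1/\ell$, and suppose $x_2$ is not a shift of $x_1$.

(i) If $|x_1\oplus R^sx_2|>\ell^3$ for all $s$, then $\hh(\mu_{x_1},\mu_{x_2})\ge\frac13$.

(ii) If $\hh(\mu_{x_1},\mu_{x_2})<L^{-1/2}$, then $|x_1\oplus z|\le2\ell^4$ for some $z$ whose stabilizer has at least $\ell^6$ elements.
\end{claim}

\begin{claim}\label{reduce}
Let $L$ be large and $\theta\ge1/\ell$, and let $z$ have stabilizer $H$ with $|H|\ge\ell^6$. There are two channels, depending only on $z$, such that for all $a$ with $|a|\le3\ell^4$ the first maps $\mu_a^H$ to $\mu_{z\oplus a}$, and the second maps $\mu_{z\oplus a}$ to within total variation $e^{-\ell^4}$ of $\mu_a^H$.
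\end{claim}

\begin{claim}\label{sparse}
Let $H$ be a subgroup, and suppose $a_2$ is not an $H$-shift of $a_1$. Put $w=\max(|a_1|,|a_2|)$ and $\beta=(1+\theta)^2/\theta$. For an absolute constant $K$,
$$\hh(\mu_{a_1}^H,\mu_{a_2}^H)\ge\frac{\min\{(1+\theta)^{w/2},|H|^{1/2}\}}{\beta^{K\log(2w)}\,|H|}.$$
\end{claim}

If $x_i=z\oplus a_i$ with $z,a_i$ as in Claim \ref{reduce}, then data processing gives
\begin{multline}\label{chain}
\hh(\mu_{a_1}^H,\mu_{a_2}^H)-O(e^{-\ell^4/2})\le\hh(\mu_{x_1},\mu_{x_2})\\
\le C(\mu_{x_1},\mu_{x_2})\le C(\mu_{a_1}^H,\mu_{a_2}^H).
\end{multline}

Consider a nearly periodic pair, with $|a_1|\ge|a_2|$, say. Apply (a) with $\|\xi\|_2=|H|^{-1/2}\le L^{-9/20}$. It shows that both $\hh$ and $C$ of $(\mu_{a_1}^H,\mu_{a_2}^H)$ equal $\frac18D_H(a_1,a_2)(1+O(L^{-1/3}))$. The term $J=a_1$ alone gives
$$D_H(a_1,a_2)\ge\theta^{|a_1|}L^{-2}\ge e^{-\ell^2}.$$
So the additive error in (\ref{chain}) is negligible, and (\ref{formB}) follows.

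Now suppose $C(\mu_{x_1},\mu_{x_2})<L^{-1+c\theta}$, where $c\theta_0\le\frac1{20}$. By Claim \ref{structure}, after shifting $x_2$ we have $x_i=z\oplus a_i$ with $|H|\ge\ell^6$ and $w=\max_i|a_i|\le3\ell^4$. By (\ref{chain}), $\hh(\mu_{a_1}^H,\mu_{a_2}^H)\le2L^{-1+c\theta}$. Since $\theta\ge\ell^{-1/2}$, for large $L$ we have
$$\beta^{K\log(2w)}=e^{O(\log^2\ell)}\le\tfrac12L^{c\theta}.$$
Claim \ref{sparse} now yields
$$\frac L{|H|}\min\{(1+\theta)^{w/2},|H|^{1/2}\}\le L^{2c\theta}\le L^{1/10}.$$
As $L|H|^{-1/2}\ge L^{1/2}$, the minimum is its first entry. Therefore $|H|\ge L^{9/10}$, and $\log(1+\theta)\ge\theta/(1+\theta_0)$ gives $w\le4c(1+\theta_0)\ell$. For $c$ small enough, the pair is nearly periodic.
\end{IEEEproof}

The tests below borrow two ideas from noisy population recovery. Isolating a string by repeated halving is as in Wigderson and Yehudayoff \cite{WY}. Treating near strings with a polynomial and far strings with a nearest-neighbor event is as in Lovett and Zhang \cite{LZ}; see also \cite{DST}.

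For a signal $v$ and a set $J$, let
\begin{equation}\label{q}
q_{J,v}(Y)=\prod_{j\in J\cap v}\tY(j)\prod_{j\in J\setminus v}\big(1-\tY(j)\big).
\end{equation}
Under $\pi_u$ its mean is $1$ if $u$ and $v$ agree on $J$, and $0$ otherwise. Its second moment is at most $(1+1/\theta)^{|J|}$.

\begin{IEEEproof}[Proof of Claim \ref{structure}]
Suppose $u$ and $v$ differ in $m\ge\ell^3/2$ coordinates of a given set. By Hoeffding's inequality, $Y\sim\pi_u$ is at least as close to $v$ as to $u$ on that set with probability at most
\begin{equation}\label{hoeff}
e^{-\varepsilon^2m/2}\le L^{-4}.
\end{equation}
Let $\Omega$ be the set of all shifts of $x_1$ and $x_2$. In case (i), the point of $\Omega$ nearest to $Y$ identifies the signal with error at most $L^{-3}$. Thus $\TV\ge1-2L^{-3}$ and $\hh\ge\frac13$.

In case (ii) we may assume $|x_1\oplus x_2|\le\ell^3$, by (i). Let
$$T=\{s:|x_1\oplus R^sx_1|\le2\ell^4\}.$$
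If $|T|\ge\ell^6$, Lemma \ref{period} below provides $z$. We assume $|T|<\ell^6$ and derive a contradiction. Note that $s\in T$ whenever $R^sx_1$ or $R^sx_2$ is within distance $\ell^4$ of $x_1$.

We construct subcubes $Q_k$ and points $v_k\in\Omega\cap Q_k$, starting from $Q_0=\Z_2^L$ and $v_0=x_1$. Let $\Omega_k$ consist of the points of $\Omega\cap Q_k$ within distance $\ell^4-k\ell^3$ of $v_k$. If some $u\in\Omega\cap Q_k$ has $0<|u\oplus v_k|\le\ell^3$, split $Q_k$ along a coordinate where $u$ and $v_k$ differ. Let $Q_{k+1}$ be a half containing at most half of $\Omega_k$, and let $v_{k+1}$ be whichever of $u,v_k$ lies in it. If there is no such $u$, stop.

The balls defining the $\Omega_k$ are nested, so $|\Omega_{k+1}|\le|\Omega_k|/2$. Also $|\Omega_0|\le2\ell^6$, and $v_k\in\Omega_k$ for $k\le\ell$. So the process stops within $\log_2(2\ell^6)$ steps.

Let $v$ be the last point and $J$ the set of coordinates used. Call $u\in\Omega$ \emph{near} if $|u\oplus v|\le\ell^3$, and \emph{far} otherwise. The only near point agreeing with $v$ on $J$ is $v$. All near points are within distance $\ell^4$ of $x_1$.

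Let $\psi(Y)$ be the indicator that, outside $J$, the vector $Y$ is strictly closer to $v$ than to every far point. Put $g=q_{J,v}\psi$. Its two factors are independent under each $\pi_u$. By (\ref{hoeff}), its mean under $\pi_u$ is at least $1-2L^{-3}$ for $u=v$, is $0$ for the other near $u$, and lies in $[0,L^{-4}]$ for far $u$.

Let $F=\sum_{s\in\Z_L}g(R^sY)$. Since $v$ is a shift of exactly one of $x_1,x_2$, the two means of $F$ differ by at least $\frac12$. Under $\pi_{x_i}$, fewer than $\ell^6$ terms correspond to near points. Minkowski's inequality therefore gives
$$(\E F^2)^{1/2}\le(1+1/\theta)^{|J|/2}(\ell^6+L\cdot L^{-2})=e^{O(\log^2\ell)}.$$
By (\ref{test}), $\hh\ge e^{-O(\log^2\ell)}>L^{-1/2}$, a contradiction.
\end{IEEEproof}

The next lemma uses the subadditivity and averaging argument of Erd\H{o}s, Heilbronn and Olson; see \cite{Lev}.

\begin{lemma}\label{period}
Let $r>0$ and $T=\{s:|x\oplus R^sx|\le r\}$. If $|T|>8r$, then $|x\oplus z|\le r$ for some $z$ whose stabilizer contains $T$.
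\end{lemma}
\begin{IEEEproof}
The set $T$ is symmetric and contains $0$. Let $G$ be the subgroup it generates. The $m$-fold sumset satisfies
$$|mT|\ge\min\{|G|,m|T|/3\}.$$
Indeed, if $mT\ne G$, the Cayley graph of $T$ has a shortest path $0=g_0,\dots,g_m$. The sets $g_{3i}+T$ with $0\le3i<m$ are disjoint subsets of $mT$.

On each coset of $G$, let $z$ equal a majority value of $x$. Let $B$ be the part of $x\oplus z$ in one coset, so $|B|\le|G|/2$. The function $f_B(s)=|B\triangle(B+s)|$ is subadditive on $G$. Its sum over all cosets is $|x\oplus R^sx|$. For nonempty $U\subset G$ with $|U|\ge2|B|$,
\begin{equation}\label{avg}
\frac1{|U|}\sum_{s\in U}f_B(s)\ge2|B|-\frac{2|B|^2}{|U|}\ge|B|.
\end{equation}

Suppose $|T|<2|B|$, and let $m=\lceil6|B|/|T|\rceil\le8|B|/|T|$. Then $|mT|\ge2|B|$, while $f_B\le mr<|B|$ on $mT$. This contradicts (\ref{avg}). So (\ref{avg}) applies with $U=T$ in every coset, and summing over cosets gives $|x\oplus z|\le r$.
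\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{reduce}]
The first channel adds $z$ and applies a uniform shift. The second picks $s$ uniformly among the minimizers of $|Y\oplus R^sz|$, and returns $z\oplus R^{-s}Y$.

Write $Y=R^S(z\oplus a\oplus Z)$. Any other shift $z'\ne z$ of $z$ differs from $z$ in $m\ge|H|\ge4|a|$ coordinates, because both are $H$-invariant. The difference
$$|R^{-S}Y\oplus z'|-|R^{-S}Y\oplus z|$$
is a sum of $m$ independent signs, with mean at least $\varepsilon(m-2|a|)\ge\varepsilon m/2$. By Hoeffding's inequality, the set of minimizers is $S+H$ except with probability $Le^{-\varepsilon^2|H|/8}\le e^{-\ell^4}$.

Outside this exceptional event we can couple $s$ with $S+S'$, where $S'$ is uniform on $H$ and independent of $(S,Z)$. The latter choice returns $R^{-S'}(a\oplus Z)$, which has law $\mu_a^H$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{sparse}]
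We first find an $H$-shift $v$ of one signal, with $|v|\ge w/2$, and a set $J$ with $|J|\le2+\log_2w$, such that no $H$-shift of the other signal agrees with $v$ on $J$. Say $|a_1|=w$, and start with $J=\{j_0\}$ for some $j_0\in a_1$.

If $|a_2|\ge w/2$, consider the distinct $H$-shifts of $a_1$ or $a_2$ that contain $j_0$. There are at most $2w$. While more than one remains, add to $J$ a coordinate on which they do not all agree, and keep the smaller class. Let $v$ be the survivor.

If $|a_2|<w/2$, take $v=a_1$. Fewer than $w/2$ of the $H$-shifts of $a_2$ contain $j_0$, and each misses more than half of $v$. So some point of $v$ is missed by at least half of those that still contain $J$. Add it to $J$, and repeat until none remains.

Let $m$ be the largest integer with $m\le w/2$ and $(1+\theta)^m\le|H|^{1/2}$. Choose $I\subset v$ with $|I|=m$, and set
$$g=q_{J,v}\prod_{j\in I\setminus J}\frac{1+\theta\tY(j)}{1+\theta},\qquad F=\sum_{s\in H}g(R^sY).$$
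Under $\pi_u$, a factor in the product has mean $1$ and second moment at most $1+\theta$ if $u(j)=1$. If $u(j)=0$, its mean and second moment both equal $1/(1+\theta)$. Hence $F$ has mean at least $1$ for one signal and mean $0$ for the other.

The function $g$ depends on at most $3w$ coordinates. Under $\pi_{a_i}$, each term of $F$ is thus independent of all but at most $9w^2$ terms, so
$$\Var F\le9w^2\sum_{s\in H}\E\, g(R^sY)^2.$$
If $R^sa_i$ misses $I$, the summand is at most $\beta^{|J|}(1+\theta)^{-m}$. There are at most $w^2$ other summands, each at most $\beta^{|J|}(1+\theta)^m\le\beta^{|J|}|H|(1+\theta)^{-m}$. Therefore
$$\Var F\le W:=18w^4\beta^{|J|}|H|(1+\theta)^{-m}.$$
Since $W\ge1$, (\ref{test}) gives $\hh\ge1/(10W)$. By the choice of $m$,
$$(1+\theta)^{m+1}\ge\min\{(1+\theta)^{w/2},|H|^{1/2}\}.$$
The claim follows because $\beta\ge\max\{4,1+\theta\}$.
\end{IEEEproof}

For the remaining proofs, let $\Orb$ be an orbit of $k$-element sets under a subgroup $H$. We call $k$ its order, and define
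$$n_\Orb(a)=|\{J\in\Orb:J\subset a\}|,\qquad F_\Orb=\sum_{J\in\Orb}\tY_J.$$
Under $\mu_a^H$, the mean of $F_\Orb$ is the integer $n_\Orb(a)$. Grouping sets by orbits gives
\begin{equation}\label{orbits}
D_H(a_1,a_2)=\sum_{\Orb}\frac{\theta^{k(\Orb)}}{|\Orb|}\big(n_\Orb(a_1)-n_\Orb(a_2)\big)^2.
\end{equation}

\begin{lemma}\label{counts}
(i) Given an $H$-invariant signal $z$, the counts $n_\Orb(a)$ of order at most $t_L$ determine $z\oplus a$ up to a shift.

(ii) Let $\Orb\ne\Orb'$ have order $k\le6$, and put $\sigma^2=|H|\theta^{-k}$. Under $\mu_a^H$,
\begin{align*}
\Var F_\Orb&\le(1+O(\theta))\sigma^2,\\
\Var(F_\Orb-F_{\Orb'})&\le(2+O(\theta))\sigma^2.
\end{align*}
If $k=2$, then also $\Var F_\Orb\le\sigma^2+4|a|/\theta$.

(iii) Let $F$ be either statistic in (ii), with $\Var F\le\kappa\sigma^2$ and $\kappa\ge1$. For $0<u\le1$ and large $|H|$, the average of $N$ independent copies of $F$ deviates from its mean by at least $u$ with probability at most
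$$2\exp\Big(-\big(1-O(|H|^{-1/2})\big)\frac{Nu^2}{2\kappa\sigma^2}\Big).$$
\end{lemma}
\begin{IEEEproof}
(i) For uniform $\xi$, the autocorrelation $A_{\xi,J}(z\oplus a)$ is an $H$-invariant multilinear polynomial in $a$ of degree at most $|J|$. So it is a linear combination of $1$ and the counts of order at most $|J|$.

(ii) Work under $\pi_a$. We have $\Var\tY_J\le(1+1/\theta)^k$. For distinct $k$-sets, the covariance of $\tY_J$ and $\tY_{J'}$ is at most $(1+1/\theta)^{k-1}$, and it is zero if the sets are disjoint. An orbit has at most $|H|$ members, and each coordinate lies in at most $k$ of them. This gives the first two bounds.

For $k=2$, expand $F_\Orb$ in the centered variables $\tY(j)-a(j)$. The quadratic part has variance $|\Orb|/\theta^2$. The linear coefficients lie in $[0,2]$ and sum to at most $2|a|$, so the linear part has variance at most $4|a|/\theta$.

(iii) The statistic depends on $O(|H|)$ coordinates, and changing one of them changes it by $O(\varepsilon^{-k})=O(\theta^{-k/2})$. By the bounded differences inequality, $(F-\E F)/\sigma$ is sub-Gaussian with parameter $O(1)$. From $e^y\le1+y+y^2/2+|y|^3e^{|y|}$ we get, for $|\lambda|\sigma\le1$,
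$$\log\E e^{\lambda(F-\E F)}\le\tfrac12\lambda^2\kappa\sigma^2+O(|\lambda|^3\sigma^3).$$
Apply the Chernoff bound with $\lambda=\pm u/(\kappa\sigma^2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
By (\ref{orbits}), the signals $\emptyset$ and $\{0\}$ have $D_{\Z_L}=\theta/L$. The signals $\{0,1,3\}$ and $\{0,2,3\}$, taken from \cite{APS}, have $D_{\Z_L}=2\theta^3/L$. Theorem \ref{main}(a) gives the upper bound.

For the lower bound we extend an integrality argument of \cite{APS}. Let $x_i=z\oplus a_i$ lie in different shift classes, with $z$ invariant under $H$. By Lemma \ref{counts}(i), the least order $k$ at which the counts of $a_1$ and $a_2$ differ is at most $t_L$. If $k=1$, some count differs by at least $1$. If $k\ge2$, then $|a_1|=|a_2|$, so the counts of order $k$ have the same sum $\binom{|a_1|}k$. Hence $n_\Orb(a_1)-n_\Orb(a_2)$ is at least $1$ for some orbit $\Orb$, and at most $-1$ for another orbit $\Orb'$.

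In either case (\ref{orbits}) gives
$$L\,D_H(a_1,a_2)\ge\min\{\theta,2\theta^{t_L}\}.$$
For $\theta\ge\ell^{-1/2}$ the lower bound now follows from Theorem \ref{main}(b), since pairs that are not nearly periodic have $LC\ge e^{c\sqrt\ell}$.

For $\theta<\ell^{-1/2}$, take $z=0$ and $H=\Z_L$. Test the pair by comparing the average of a statistic with the midpoint of its two means. If $k=1$, use $F_\Orb$ and Lemma \ref{counts}(iii) with $u=\frac12$ and $\kappa=1+o(1)$. The exponent of this test is at least $(1-o(1))\theta/(8L)$. If $k\ge2$, use $F_\Orb-F_{\Orb'}$ with $u=1$ and $\kappa=2+o(1)$, which gives $(1-o(1))2\theta^k/(8L)$. By (\ref{exponent}), $C$ is at least the exponent of any test.

The last two assertions follow from the stated facts on $t_L$, and from $2\theta^6\ge\theta$ for $\theta\ge2^{-1/5}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thr}]
(a) We use Arimoto's method for strong converses \cite{Ari}. Let $x_k=\{0,k\}$ for $1\le k\le n=\lfloor(L-1)/2\rfloor$, and let $\nu$ be the average of the $\mu_{x_k}$. With $\Orb_k$ the orbit of $x_k$, (\ref{density}) reads
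$$\Lambda_{x_k}=1+\frac{2\theta}L\sum_j\tY(j)+\frac{\theta^2}LF_{\Orb_k}.$$
The $F_{\Orb_k}$ are orthogonal, with squared norm $L/\theta^2$. So the squared distance from $\Lambda_{x_k}$ to the density of $\nu$ is at most $\theta^2/L$. Fix $\alpha\in(1,2]$ with $\alpha(1-\eta)<1$. By (\ref{renyi}),
$$\log M_\alpha(\mu_{x_k},\nu)\le(1+o(1))\frac{\alpha(\alpha-1)\theta^2}{2L}.$$

Let $B_k$ be the event that the decoder returns a shift of $x_k$. These events are disjoint, so $\nu^{\otimes N}(B_k)\le1/n$ for some $k$. For this $k$, H\"older's inequality gives
\begin{align*}
\mu_{x_k}^{\otimes N}(B_k)&\le M_\alpha(\mu_{x_k},\nu)^{N/\alpha}\,n^{-(1-1/\alpha)}\\
&\le L^{(1-1/\alpha)(\alpha(1-\eta)-1)+o(1)}=o(1).
\end{align*}

(b) Condition (\ref{range}) implies $\theta\ge1/\ell$ for large $L$. The decoder has three stages. They use disjoint batches of sizes $3L$, $N_2=\lceil(1+\eta/2)N_*\rceil$ and $N_3=\lceil\eta N_*/4\rceil$. As in \cite{RBO}, a rough first estimate serves to align the later measurements. Here they are aligned only modulo a subgroup.

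\emph{Stage 1: the background.} Let $\hat x$ maximize the likelihood of the first batch. Separate the candidates according to whether they have a shift within distance $\ell^3$ of $x$. By Claim \ref{structure}(i), the probability that $\hh(\mu_x,\mu_{\hat x})\ge L^{-1/2}$ is at most
$$2^Le^{-L}+(L+1)^{\ell^3}e^{-3\sqrt L}=o(1).$$
Assume this event does not occur.

Look for a signal $z$ with $|\hat x\oplus z|\le2\ell^4$ whose stabilizer $H$ has $|H|\ge\ell^6$. If there is none, return $\hat x$, which is a shift of $x$ by Claim \ref{structure}(ii). Otherwise, by Claim \ref{structure}(i), some shift of $x$ equals $z\oplus a$ with $|a|\le3\ell^4$. Pass the other two batches through the second channel of Claim \ref{reduce}. Since $(N_2+N_3)e^{-\ell^4}=o(1)$, we may treat the outputs as independent samples from $\mu_a^H$.

\emph{Stage 2: a small set containing $a$.} Let $d=L/|H|$. The $d$ orbits of order one correspond to the cosets of $H$. Estimate their counts by rounding the averages of $F_\Orb$. By Lemma \ref{counts}, this fails with probability at most $2dL^{-c'd}=o(1)$, for a constant $c'>0$. If all these counts vanish, return $z$. Otherwise choose $j_0$ in a coset that meets $a$. Replacing $a$ by an $H$-shift, we may assume $j_0\in a$.

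Next we find the orbits of order two that are \emph{occupied}, meaning $n_\Orb(a)\ge1$. Fix $\gamma\in(0,1)$ with $(1+\eta/2)(1-\gamma)^2>1$. Declare $\Orb$ occupied if the average of $F_\Orb$ is at least $1-\gamma$. Since $|a|=o(|H|)$, Lemma \ref{counts} applies with $\kappa=1+o(1)$. A deviation of size $u$ thus has probability at most
$$2L^{-(1-o(1))(1+\eta/2)du^2}.$$

There are at most $dL\le L^d$ orbits of order two. Taking $u=1-\gamma$ shows that, with probability $1-o(1)$, no unoccupied orbit is declared occupied. There are at most $|a|^2\le9\ell^8$ occupied orbits. Taking $u=\gamma$ shows that, with probability $1-o(1)$, none of them is missed.

Let $U$ consist of $j_0$ and all $j\neq j_0$ for which the orbit of $\{j_0,j\}$ is occupied. The decoder now knows $U$, and $a\subset U$. Each orbit has at most two pairs containing $j_0$, so $|U|\le|a|^2\le9\ell^8$.

\emph{Stage 3: higher orders.} An orbit with no member inside $U$ has count zero. This leaves $\ell^{O(1)}$ unknown counts of order at most $t_L\le6$. Estimate each by rounding the average of $F_\Orb$ over the third batch. By Lemma \ref{counts}, the probability of any error is at most
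$$\ell^{O(1)}\exp\big(-c''\eta\,\theta^{\,t_L-2}\ell\big)$$
for a constant $c''>0$. This is $o(1)$ by (\ref{range}). By Lemma \ref{counts}(i), the counts determine $z\oplus a$, and hence $x$, up to a shift.
\end{IEEEproof}

It remains to justify the remark after Theorem \ref{thr}. By (\ref{renyi}), the signals $\{0,1,3\}$ and $\{0,2,3\}$ have $\hh=O(\theta^3/L)$. With $N=O(N_*)$ measurements, the total variation distance between the two experiments is at most $\sqrt{2N\hh}=O(\sqrt{\theta\log L})$. If $\theta\log L\to0$, no decoder can distinguish them reliably.

\end{document}
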